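# Asymptotically Optimal Settling Time for Uniform Global Minimum Sharing with Estimates Exchanged over Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum sharing problem, every agent of a network must learn the smallest of the agents' private numbers. Bin and Parisini proposed a globally convergent update law that is tuned either for exactness or for uniformity in the initial time. We determine how far this compromise can be improved when the agents exchange only their estimates, as in that law, and each link adds independent Gaussian noise of variance $\sigma^2>0$. The network is fixed and strongly connected, and the data lie in a known interval. In this setting no protocol, whatever its memory, is both exact and uniform in mean square. The shortest time in which a root-mean-square error $\epsilon$ can be guaranteed, regardless of the initial time and state, is $(1+o(1))\,\sigma^2\ln(1/\epsilon)/(\gamma\epsilon^2)$ as $\epsilon\to0$. Here $\gamma$ is the value of a finite game on the network and lies within a factor of two of its minimum cut. The optimum is attained by square-wave excitation, using a common clock, identifiers and knowledge of the network. The best open-loop tuning of the Bin–Parisini law takes $\Theta(\epsilon^{-3})$ steps.

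## 1. Introduction

### 1.1. Problem Description, Objectives and Context

Each agent $i$ of a set $\mathcal N=\{1,\dots,N\}$ holds a number $\mathrm M_i$ and observes the agents in a neighborhood $[i]$. Its estimate $x_i$ should approach

$$\mathrm M^\star:=\min_{i\in\mathcal N}\mathrm M_i .$$

Repeatedly taking minima over neighborhoods works if the estimates are properly initialized. It cannot remove an estimate that is too small, such as one left behind after the minimum has increased. Bin and Parisini [1] address this with the law

$$x_i^{t+1}=\Pi_{[\mu_i,\mathrm M_i]}\Big[e^{h_i^t}x_i^t+k_i\sum_{j\in[i]\setminus i}\big(y_{ij}^t-x_i^t\big)\Big].\tag{1}$$

Here $\Pi$ is the projection onto an interval, $\mu_i>0$ is a lower bound on $\mathrm M^\star$, and $y_{ij}^t$ is the reading of $x_j^t$ available to agent $i$. In [1] this reading is noiseless.

The excitation signals $h_i^t\ge0$ push the estimates away from false agreements. Persistent excitation is used to make the convergence time independent of the initial time, and it leaves a residual error. Vanishing excitation removes the error, but recovery becomes slower as time passes.

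Bin and Parisini describe this compromise as necessary, although their analysis concerns only the family (1). They leave adaptive excitation and communication noise for future work. We study the two together and ask:

1. Over noisy links, can any protocol that exchanges only estimates be both exact and uniform?
2. If not, what is the best relation between error and settling time, and how does it depend on the network?
3. How close does (1) come to that relation?

### 1.2. Motivating Applications

In the traffic application of [1], vehicles seek the largest cruise speed that all of them can hold. If they coordinate by sensing one another's speed, the estimate is also the only signal. Every message then perturbs the quantity being regulated and is read through a noisy sensor.

Dynamic leader election, the other application in [1], shows why signalling cannot stop. After a network is regrouped, all agents may agree on a value that each believes to belong to someone else. The estimates must keep carrying enough information to expose this situation.

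### 1.3. Related Works and State of the Art

For noiseless links, Deplano, Franceschelli and Giua [2] give a one-variable protocol that trades error against convergence time. They also give an exact protocol whose messages grow with a bound on the diameter. Other dynamic protocols use distributed optimization [3] or adaptation [4].

For noisy links, Zhang et al. [5] use a soft maximum, Muniraju et al. [6] compensate the drift caused by noise, and Lari et al. [7] combine ADMM with averaging. These works study particular algorithms with a prescribed initialization. Kar and Moura [8] describe a related trade-off for linear averaging.

Lower bounds are known for smooth one-variable averaging [9] and for averaging in open systems [10]. The closest ones to ours are the information-theoretic bounds for computation over noisy channels [11, 12]. They measure the time needed to move information about the data across cuts, and for scalar real-valued targets they typically grow like $\ln(1/\epsilon)$. They do not account for arbitrary initial states. We know of no earlier bound for noisy minimum sharing that does so and covers all update laws.

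We borrow several ideas. Joining pieces of correct executions into an incorrect one is classical in self-stabilization [13] and communication complexity [14]. Our protocol follows the scheme of local checking and global reset [15]. Sacrificing regulation accuracy to expose a false steady state is the idea behind physical watermarking [16], and relative entropy measures detectability in [17]. The contribution here is the network game that governs minimum sharing, with matching bounds in terms of its value.

### 1.4. Contributions & Organization of the Paper

We consider a fixed strongly connected network, data in a known interval, independent Gaussian link noise, and agents that transmit only their estimates. Errors are measured in mean square. We prove the following.

- **(a)** Exactness and uniformity are incompatible. This holds with unlimited memory, discontinuous updates, private randomness, identifiers and a common clock. It therefore covers every locally adaptive choice of the signals $h_i$.
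- **(b)** Global convergence, even without uniformity, forces the mean-square errors to have an infinite sum for some data.
- **(c)** The optimal uniform settling time is asymptotic to $\sigma^2\ln(1/\epsilon)/(\gamma\epsilon^2)$, with an explicit network constant $\gamma$. The matching protocol uses identifiers, a common clock and knowledge of the network.
- **(d)** The best open-loop tuning of (1) has settling time of order $\epsilon^{-3}$.

Section 2 collects preliminaries. Section 3 presents the problem and the protocol, and Section 4 states the main theorem. Examples and conclusions follow in Sections 5 and 6. The theorem is proved in Section 7.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $u_+:=\max\{u,0\}$, and $\|X\|:=(\mathbb EX^2)^{1/2}$ for a real random variable $X$. Asymptotic notation refers to $\epsilon\to0$ with the network, the noise level and the data interval fixed. We set $L:=\ln(1/\epsilon)$.

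### 2.2. Communication Networks

A network is given by neighborhoods $[i]\subset\mathcal N$ with $i\in[i]$. Its set of directed links is

$$\mathcal E:=\{(j,i)\mid j\in[i]\setminus i\},$$

and $d_i:=\operatorname{card}([i]\setminus i)$. The *minimum cut* $\chi$ is the least number of links joining a nonempty proper subset of $\mathcal N$ to its complement. Links in both directions are counted.

### 2.3. Probabilistic Tools

For the relative entropy $D$ we use the chain rule, convexity, and two standard facts [18]. The relative entropy of $\mathsf N(u,\sigma^2I)$ with respect to $\mathsf N(0,\sigma^2I)$ is $|u|^2/(2\sigma^2)$. Moreover, for every event $F$,

$$D(P\,\|\,Q)\ge P(F)\ln\frac1{Q(F)}-\ln2 .\tag{2}$$

We also use the bound $\mathbb P(X\ge u)\le e^{-u^2/(2\operatorname{Var}X)}$ for a centered Gaussian $X$ and $u\ge0$.

## 3. Distributed Minimum Sharing over Noisy Links

### 3.1. Problem Formulation

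The data $\mathrm M_i$ belong to a known interval $[a,b]$, with $0<a<b$. Put

$$c:=\frac{a+b}2,\qquad \Delta:=\frac{b-a}4 .$$

The state of agent $i$ is $z_i=(x_i,\zeta_i)$. It consists of the estimate $x_i\in\mathbb R$ and a private memory $\zeta_i$ in an arbitrary nonempty standard Borel space. A *protocol* is a family of Borel maps $f_i$ defining the updates

$$z_i^{t+1}=f_i\big(t,\mathrm M_i,z_i^t,(y_{ij}^t)_{j\in[i]\setminus i},r_i^t\big),\qquad y_{ij}^t=x_j^t+w_{ij}^t .\tag{3}$$

The variables $w_{ij}^t$ are link noises and the $r_i^t$ are private random seeds. The maps may depend on the whole network, on $a$, $b$, the noise level and the desired accuracy.

An initial condition $(t_0,z^{t_0})$, with $t_0\in\mathbb N$, is *admissible* if all its estimates lie in $[a,b]$. The initial memories are unrestricted.

**Definition 1.** A protocol is *$(\epsilon,T)$-uniform* if, for all data and all admissible initial conditions,

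$$\|x_i^t-\mathrm M^\star\|\le\epsilon\qquad\forall i\in\mathcal N,\ \forall t\ge t_0+T .$$

Its *asymptotic error* $\epsilon_\infty$ is the supremum of $\limsup_{t\to\infty}\max_i\|x_i^t-\mathrm M^\star\|$ over the same data and initial conditions. The protocol is *exact* if $\epsilon_\infty=0$.

This is a mean-square counterpart of the uniform approximate attractiveness of [1]. An $(\epsilon,T)$-uniform protocol has $\epsilon_\infty\le\epsilon$.

**Problem 1.** Determine the least $T$, denoted by $T^\star(\epsilon)$, for which an $(\epsilon,T)$-uniform protocol exists.

### 3.2. Standing Assumptions

**Assumption 1 (Connectedness).** The network is strongly connected and $N\ge2$.

In [1] every agent need only be reachable from a minimizer. Requiring this for all data is equivalent to strong connectedness.

**Assumption 2 (Noise).** All the variables $w_{ij}^t$ and $r_i^t$ are independent. Each $w_{ij}^t$ has law $\mathsf N(0,\sigma^2)$ with $\sigma>0$, and each $r_i^t$ is uniform on $[0,1]$.

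### 3.3. Excitation Properties

A *sign table* is an array $S=(S_j(\ell))_{j,\ell\in\mathcal N}$ with entries $\pm1$. It tells agent $j$ in which direction to displace its estimate when it believes that agent $\ell$ holds the minimum.

The agents' beliefs form a map $\pi:\mathcal N\to\mathcal N$. On a link $(j,i)$, the sender uses the sign $S_j(\pi_j)$ and the receiver expects $S_j(\pi_i)$. The number of mismatches is

$$\nu(S,\pi):=\operatorname{card}\{(j,i)\in\mathcal E\mid S_j(\pi_j)\ne S_j(\pi_i)\}.$$

Let $\mathcal P$ be the set of maps $\pi$ without fixed points. These describe the situations in which every agent attributes the minimum to another agent.

**Definition 2.** The *excitation value* of the network is

$$\gamma:=\max_{\rho}\ \min_{\pi\in\mathcal P}\ \mathbb E_{S\sim\rho}\,\nu(S,\pi),\tag{4}$$

where $\rho$ ranges over the probability distributions on sign tables.

Thus $\gamma$ is the value of a finite zero-sum game. The next lemma, proved in Appendix A, bounds it and turns an optimal strategy into periodic square waves.

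**Lemma 1.** Under Assumption 1, $\chi/2\le\gamma\le\chi$. Moreover, for each $\eta\in(0,1)$ there are sign tables $S^1,\dots,S^p$ such that:

- **(W1)** $\sum_{s=1}^pS_j^s(\ell)=0$ for all $j,\ell$;
- **(W2)** $\sum_{s=1}^p\nu(S^s,\pi)\ge(1-\eta)p\gamma$ for all $\pi\in\mathcal P$;
- **(W3)** for all $j$ and $\ell\ne\ell'$, there is an $s$ with $S_j^s(\ell)\ne S_j^s(\ell')$.

### 3.4. The Update Laws

Fix an integer $m\ge9$, put $\eta:=1/m$, and take tables as in Lemma 1. For small $\epsilon$, define

$$A:=(1-2\eta)\epsilon,\qquad B:=L^2\epsilon,\qquad \tau:=\frac{\eta^2\epsilon}{2\sqrt{p\operatorname{card}\mathcal E}},$$

$$n:=\Big\lceil\frac{\sigma^2L}{(1-8\eta)\,mp\gamma\epsilon^2}\Big\rceil,\qquad n':=\Big\lceil\frac1{L\epsilon^2}\Big\rceil .$$

Let $\mathcal G:=(a+\eta\epsilon\mathbb Z)\cap[a,b]$, and let $q_i$ be the largest point of $\mathcal G$ not exceeding $\mathrm M_i$. The *label* of agent $i$ is $(q_i,i)$. We order $\mathcal G\times\mathcal N$ lexicographically and call the smallest label $(q^\star,\ell^\star)$. Then $0\le\mathrm M^\star-q^\star\le\eta\epsilon$.

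Each agent stores a *record* $(v_i,\pi_i)\in\mathcal G\times\mathcal N$, which is its guess of the smallest label.

Agent $j$ sends a bit $\beta\in\{0,1\}$ by setting $x_j=v_j+\beta B$ for $n'$ steps and then $x_j=v_j-\beta B$ for $n'$ steps. A receiver computes half the difference of its two average readings and decodes $1$ if the result exceeds $B/2$. It need not know $v_j$. Sending $0$ does not move the estimate from $v_j$.

The common clock divides time into rounds of equal length. At the start of a round, each agent resets everything in its memory except its record. The round has three stages.

1. **Test.** There are $p$ slots of $n$ steps. In slot $s$, agent $j$ sets $x_j=v_j+AS_j^s(\pi_j)$. Agent $i$ raises a flag if, for some incoming link $(j,i)$ and some slot $s$, its average reading differs from $v_i+AS_j^s(\pi_i)$ by more than $\tau$. It also raises the flag if its record violates the local condition

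$$(v_i,\pi_i)\le(q_i,i),\quad\text{with equality if }\pi_i=i.\tag{5}$$

2. **Alarm.** There are $N-1$ bit transmissions. In each, an agent sends $1$ exactly when its flag is raised. It raises its flag whenever it decodes a $1$.

3. **Repair.** Each flagged agent takes its own label as a candidate. It then repeats the following $N-1$ times: send the candidate as a word of $\lceil\log_2(N\operatorname{card}\mathcal G)\rceil$ bits, and keep the smallest of the candidate and the valid words received. At the end of the round, the candidate replaces its record. Unflagged agents send zeros and keep their records.

The last two stages use $O(L)$ bit transmissions, so the length of a round is

$$T_0=pn+O(\epsilon^{-2}).\tag{6}$$

**Remark 1.** These laws can be written with the estimate as the only stored variable, which is the form considered in [1]. The prescribed values of $x_i$ form a finite set. Choose $\delta_0\in(0,\epsilon^2]$ smaller than all gaps in this set, and a Borel injection of the memory space into $[0,\delta_0)$. Add the encoded memory to the prescribed value, and read any number that is not of this form as a default memory. Our proof allows every transmitted value to be perturbed by up to $\epsilon^2$, so it covers both versions. The encoding relies on exact arithmetic. A direct implementation keeps an accumulator and a word buffer for each incoming link.

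## 4. Convergence Results

### 4.1. Main Result

An *open-loop tuning* of (1) is a choice of $\mu_i\in(0,a]$, $k_i\in(0,1/d_i]$ and deterministic signals $h_i:\mathbb N\to\mathbb R_{\ge0}$. It may depend on $\epsilon$, $\sigma$, $a$, $b$ and the network, but not on the data. Let $T_{\rm ol}(\epsilon)$ be the least $T$ for which some such tuning makes (1), with the readings in (3), $(\epsilon,T)$-uniform.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for protocols of the form (3).

1. Every $(\epsilon,T)$-uniform protocol with $0<\epsilon<\Delta$ satisfies

$$\frac{2\gamma T\epsilon_\infty^2}{\sigma^2}\ \ge\ \Big(1-(N+1)\frac{\epsilon_\infty^2}{\Delta^2}\Big)\ln\frac{\Delta^2}{\epsilon^2}-\ln2 .\tag{7}$$

   In particular, an exact protocol is not $(\Delta/2,T)$-uniform for any $T$.

2. Suppose that all estimates converge to $\mathrm M^\star$ in probability, for all data and all admissible initial conditions. Then, for some data and some admissible initial condition,

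$$\sum_{t\ge t_0}\max_{i\in\mathcal N}\|x_i^t-\mathrm M^\star\|^2=\infty .$$

3. As $\epsilon\to0$,

$$T^\star(\epsilon)=(1+o(1))\,\frac{\sigma^2}{\gamma}\,\frac{\ln(1/\epsilon)}{\epsilon^2}.\tag{8}$$

   The upper bound is attained by deterministic protocols that store only the estimate, and it holds from all initial estimates in $\mathbb R^N$.

4. There are $C_1,C_2>0$, depending only on the network, $\sigma$, $a$ and $b$, such that for all small $\epsilon$,

$$C_1\epsilon^{-3}\le T_{\rm ol}(\epsilon)\le C_2\epsilon^{-3}.$$

   The upper bound is attained with gains of order $\epsilon^2$ and constant excitation of order $\epsilon^3$.

The proof is given in Section 7.

### 4.2. Remarks on the Result

Claim 1 shows that any positive amount of Gaussian noise makes the compromise of [1] unavoidable for all protocols that exchange only estimates. The proof uses just two data values. It also starts each agent in a state that this agent reaches during a correct execution. Claim 2 is a necessary counterpart of the design condition $\sum_th_i^t=\infty$ in [1].

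The factor $\sigma^2/\epsilon^2$ in Claim 3 resembles the cost of averaging noisy readings, but it has a different origin. With a prescribed initial time and state, the agents could run one repair stage with $n'=1$ and $B=L$, and then hold the result. This reaches accuracy $\epsilon$ in $O(L)$ steps. Repeating that stage on a second, unconstrained signal would even give a uniform protocol with $T=O(L)$. The much larger time (8) arises because the estimates must both stay accurate and keep showing that some agent holds the agreed value.

Claim 4 gives a guarantee for (1) under noise and shows its limit. No open-loop waveform improves on the order attained by constant excitation. General protocols are faster by a factor of order $1/(\epsilon\ln(1/\epsilon))$, and no more.

### 4.3. On the Design of the Square Waves

The linear program behind (4) has exponential size, but it need not be solved. The list of all sign tables satisfies (W1), (W3), and (W2) with $\chi/2$ in place of $\gamma$; see Appendix A. The analysis of the protocol remains valid with this replacement throughout. Hence waves chosen without regard to the links lose at most a factor of two asymptotically.

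## 5. Examples

### 5.1. Stars

Consider a star with center $1$ and links in both directions. Then $\chi=2$, while

$$\gamma=1+\frac{\lfloor N^2/4\rfloor}{\binom N2}.\tag{9}$$

For the lower bound, let each leaf $j$ use $S_j(j)=1$ and $S_j(\ell)=-1$ for $\ell\ne j$. Let the center's signs split $\mathcal N$ uniformly at random into two parts as equal as possible. For $\pi\in\mathcal P$, the agent $j=\pi_1$ is a leaf and $\pi_j\ne j$. The link $(j,1)$ always has a mismatch, and $(1,j)$ has one with probability $\lfloor N^2/4\rfloor/\binom N2$.

For the upper bound, the center's signs separate at most $\lfloor N^2/4\rfloor$ pairs of agents. Under any $\rho$, some pair $\{j,\ell\}$ is therefore separated with probability at most $\lfloor N^2/4\rfloor/\binom N2$. We may assume that $j$ is a leaf. Set $\pi_j=\ell$ and $\pi_i=j$ for $i\ne j$. Only the two links at $j$ can have a mismatch, which proves (9).

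The value (9) equals $2$ for $N=2$ and tends to $3/2$ as $N\to\infty$. So the minimum cut alone does not determine the sharp constant.

### 5.2. Two Agents

Take $N=2$, $[a,b]=[1,5]$, $\sigma=0.1$ and $\epsilon=10^{-3}$. Then $\gamma=2$ and $\Delta=1$. By (7), every $(\epsilon,T)$-uniform protocol has $T>32{,}800$, although the two agents are directly connected.

## 6. Concluding Remarks

On a fixed strongly connected network whose agents exchange only estimates over independent Gaussian links, the cost of uniform global minimum sharing is given to first order by (8).

The matching protocol is discontinuous, uses synchronized rounds, and lets $x_i$ exceed $\mathrm M_i$. We have not determined the sharp constant without a common clock or under the constraint $x_i\le\mathrm M_i$. It also remains open whether adaptive nonnegative signals $h_i$ in (1) can attain the order in (8). The lower bound applies in all these cases. Our results make no claim about noiseless links.

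## 7. Proof of Theorem 1

### 7.1. Proof of Claim 1

For each $\ell\in\mathcal N$, consider the data with $\mathrm M_\ell=c$ and $\mathrm M_i=b$ for $i\ne\ell$. Run the protocol on these $N$ instances independently, from an admissible initial condition at time $0$. A superscript $(\ell)$ identifies the instance. Put

$$\epsilon_t:=\max_{\ell,j}\|x_j^{(\ell),t}-c\| .$$

Fix times $t_1\le t_2$ such that $\epsilon_t$ is finite for $t_1\le t\le t_2$.

**Joining the executions.** For $\pi\in\mathcal P$, define

$$\hat z_i^t:=z_i^{(\pi_i),t},\qquad \hat r_i^t:=r_i^{(\pi_i),t},\qquad \hat w_{ij}^t:=w_{ij}^{(\pi_i),t}+u_{ij}^t,$$

where

$$u_{ij}^t:=x_j^{(\pi_i),t}-x_j^{(\pi_j),t}.$$

Since $\pi_i\ne i$, agent $i$ has datum $b$ in instance $\pi_i$. Its readings there equal $\hat x_j^t+\hat w_{ij}^t$. Thus $\hat z$ satisfies (3) with all data equal to $b$ and with inputs $(\hat w,\hat r)$.

Let $P_\pi$ be the law of $\big(\hat z^{t_1},(\hat w^t,\hat r^t)_{t_1\le t<t_2}\big)$. Let $Q_\pi$ have the same marginal for the initial state, but with inputs independent of that state and distributed as in Assumption 2.

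Condition on the states of all $N$ executions up to time $t$ and on their inputs before time $t$. Then $u^t$ is fixed, $\hat w^t$ has law $\mathsf N(u^t,\sigma^2I)$, and $\hat r^t$ is uniform and independent of $\hat w^t$. This conditioning is finer than conditioning on $\hat z^{t_1}$ and the earlier joined inputs. The chain rule and convexity therefore give

$$D(P_\pi\,\|\,Q_\pi)\le\frac1{2\sigma^2}\sum_{t=t_1}^{t_2-1}\mathbb E|u^t|^2 .\tag{10}$$

**Choosing $\pi$.** For each $t$, write $\mathbb E[x_j^{(\ell),t}-c]=\epsilon_t\,\bar s_j^t(\ell)$ with $\bar s_j^t(\ell)\in[-1,1]$. Let $\rho_t$ be the law of a sign table with independent entries and these means. For $\ell\ne\ell'$, independence of the executions yields

$$\begin{aligned}\mathbb E\big(x_j^{(\ell),t}-x_j^{(\ell'),t}\big)^2&\le2\epsilon_t^2\big(1-\bar s_j^t(\ell)\,\bar s_j^t(\ell')\big)\\&=4\epsilon_t^2\,\mathbb P_{S\sim\rho_t}\big(S_j(\ell)\ne S_j(\ell')\big).\end{aligned}$$

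Links with $\pi_i=\pi_j$ have $u_{ij}^t=0$. Summing over the links, we obtain

$$\mathbb E|u^t|^2\le4\epsilon_t^2\,\mathbb E_{S\sim\rho_t}\nu(S,\pi).$$

The mixture of the $\rho_t$, $t_1\le t<t_2$, with weights proportional to $\epsilon_t^2$ does not depend on $\pi$. Applying (4) to this mixture and using (10), we find $\pi\in\mathcal P$ such that

$$D(P_\pi\,\|\,Q_\pi)\le\frac{2\gamma}{\sigma^2}\sum_{t=t_1}^{t_2-1}\epsilon_t^2 .\tag{11}$$

If all the weights vanish, (11) holds for every $\pi$.

**Distinguishing the two laws.** An initial state and a sequence of inputs determine a trajectory of (3) with all data equal to $b$. Let $F$ be the event that this trajectory satisfies

$$|x_i^{t_1}-c|\le\Delta\quad\forall i\in\mathcal N,\qquad |x_1^{t_2}-c|\le\Delta .$$

Under $P_\pi$ the trajectory is $\hat z$, so Chebyshev's inequality gives

$$P_\pi(F)\ge1-\frac{N\epsilon_{t_1}^2+\epsilon_{t_2}^2}{\Delta^2}.\tag{12}$$

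By (2) and (11),

$$\frac{2\gamma}{\sigma^2}\sum_{t=t_1}^{t_2-1}\epsilon_t^2\ \ge\ P_\pi(F)\ln\frac1{Q_\pi(F)}-\ln2 .\tag{13}$$

Uniformity has not been used so far.

Now let the protocol be $(\epsilon,T)$-uniform, and take $t_1\ge T$ and $t_2=t_1+T$. Under $Q_\pi$, conditionally on the initial state, the trajectory is an ordinary execution with $\mathrm M^\star=b=c+2\Delta$. On $F$, its initial condition is admissible and $|x_1^{t_2}-b|\ge\Delta$. Hence $Q_\pi(F)\le\epsilon^2/\Delta^2$.

Substitute this bound and (12) into (13), and let $t_1\to\infty$. Since $\limsup_t\epsilon_t\le\epsilon_\infty$, inequality (7) follows. For $\epsilon=\Delta/2$ and $\epsilon_\infty=0$ it would read $0\ge\ln2$, which proves the last assertion.

### 7.2. Proof of Claim 2

Suppose that the sum is finite in each of the $N$ executions of Section 7.1. Then $\sum_t\epsilon_t^2<\infty$. Fix $t_1$ so large that the right-hand side of (12) is at least $1/2$ for every $t_2\ge t_1$.

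When all data equal $b$, the estimates converge to $b$ in probability from every admissible initial condition. By dominated convergence, $Q_\pi(F)\to0$ as $t_2\to\infty$, for each of the finitely many $\pi\in\mathcal P$. The right-hand side of (13) therefore diverges while the left-hand side stays bounded, a contradiction.

### 7.3. Proof of Claim 3

The lower bound in (8) follows from (7) and $\epsilon_\infty\le\epsilon$.

For the upper bound, fix $m$ and consider the protocol of Section 3.4. Allow its transmitted values to be perturbed by at most $\epsilon^2$, as in Remark 1. We show that it is $(\epsilon,(m+1)T_0)$-uniform for small $\epsilon$, from every initial state. Constants may depend on $m$ and on the tables. They do not depend on the data, the initial condition or the time.

Let $t\ge t_0+(m+1)T_0$. The round containing $t$ and the $m$ preceding rounds all begin after $t_0$. Number them $1,\dots,m+1$. We condition on the state at the start of round $1$, and denote the records at that time by $(v_i,\pi_i)$.

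Call the records *correct* if they all equal $(q^\star,\ell^\star)$. By strong connectedness, a round without decoding errors has one of two outcomes:

- no flag is raised, only zeros are sent, and the records are unchanged;
- some flag is raised, the alarm reaches every agent, and the records become correct.

**Decoding errors.** The noise in a bit decision is Gaussian with variance $\sigma^2/(2n')$. Let $F_1$ be the event that one such noise exceeds $B/4$ in absolute value during the $m+1$ rounds. Since $B^2n'\ge L^3$,

$$\mathbb P(F_1)\le O(L)\,e^{-L^3/(16\sigma^2)}=o(\epsilon^2).$$

Outside $F_1$ every bit is decoded correctly, because $\epsilon^2<B/4$.

**False alarms.** Let $\bar w^{(k)}\in\mathbb R^{p\operatorname{card}\mathcal E}$ collect the slot averages of the link noises in the test stage of round $k$. These vectors are independent with law $\mathsf N(0,\sigma^2I/n)$.

Let $F_2$ be the event that an entry of $\bar w^{(m+1)}$ exceeds $\tau/2$ in absolute value. Since $n\tau^2$ is at least a positive constant times $L$, we have $\mathbb P(F_2)=O(\epsilon^\alpha)$ for some $\alpha>0$. Outside $F_2$, correct records raise no flag in the test of round $m+1$.

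**Missed alarms.** Suppose that the initial records are incorrect and all satisfy (5). Define the vector $\theta$ by

$$\theta_{ij}^s:=v_j-v_i+A\big(S_j^s(\pi_j)-S_j^s(\pi_i)\big).$$

By (W1),

$$|\theta|^2=p\sum_{(j,i)\in\mathcal E}(v_j-v_i)^2+4A^2\sum_{s=1}^p\nu(S^s,\pi).\tag{14}$$

The records cannot all be equal. Indeed, a common record $(v,\ell)$ would be the label of $\ell$, by (5) at $\ell$. It would also be at most $(q^\star,\ell^\star)$, by (5) at $\ell^\star$, and so it would be correct. Hence the records differ across some link. The grid spacing and (W3) then give $|\theta|\ge\eta\epsilon$.

If these records raise no flag in the test of round $k$, every entry of $\theta+\bar w^{(k)}$ is at most $\tau+\epsilon^2\le2\tau$ in absolute value. Consequently,

$$|\theta+\bar w^{(k)}|\le\eta^2\epsilon\le\eta|\theta|.\tag{15}$$

Let $F_3$ be the event that (15) holds for $k=1,\dots,m$. Condition (15) forces the component of $\bar w^{(k)}$ along $-\theta$ to be at least $(1-\eta)|\theta|$. Therefore

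$$\mathbb P(F_3)\le\exp\Big(-\frac{mn(1-\eta)^2|\theta|^2}{2\sigma^2}\Big).\tag{16}$$

We distinguish two cases.

*Case (i): $|\theta|^2\ge4(1-\eta)p\gamma A^2$.* Since $(1-\eta)^3(1-2\eta)^2\ge1-7\eta$, the choice of $n$ gives

$$\mathbb P(F_3)\le\epsilon^{2(1-7\eta)/(1-8\eta)}=o(\epsilon^2).$$

*Case (ii): $|\theta|^2<4(1-\eta)p\gamma A^2$.* By (14) and (W2), the map $\pi$ has a fixed point $\ell$. Also by (14), $|v_j-v_i|\le2\sqrt\gamma\,\epsilon$ on every link. Condition (5) gives

$$v_\ell=q_\ell\ge q^\star\ge v_{\ell^\star}.$$

Connectedness now implies $|v_i-\mathrm M^\star|=O(\epsilon)$ for all $i$. Outside $F_1$, the records in round $m+1$ are either the initial ones or correct, so $|x_i^t-\mathrm M^\star|\le2B$. Finally, (16) and $|\theta|\ge\eta\epsilon$ give $\mathbb P(F_3)=O(\epsilon^\alpha)$, after decreasing $\alpha$ if necessary.

If the initial records are correct, or one of them violates (5), we set $F_3:=\emptyset$.

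**The mean-square error.** The error at time $t$ is always bounded by a constant. Thus $F_1$, and $F_3$ in case (i), contribute $o(\epsilon^2)$. In case (ii), $F_3\setminus F_1$ contributes $O(B^2\epsilon^\alpha)$.

Outside $F_1\cup F_3$, the records in round $m+1$ are correct and the error is at most $2B$. If $F_2$ does not occur either, only zeros are sent in that round, and the error is at most $A+\eta\epsilon+\epsilon^2$. Altogether,

$$\mathbb E(x_i^t-\mathrm M^\star)^2\le\big((1-\eta)\epsilon+\epsilon^2\big)^2+O(L^4\epsilon^{2+\alpha})+o(\epsilon^2)\le\epsilon^2$$

for small $\epsilon$. This bound is uniform in the state on which we conditioned, so it also holds unconditionally.

By (6),

$$(m+1)T_0=\Big(\frac{1+\eta}{1-8\eta}+o(1)\Big)\frac{\sigma^2L}{\gamma\epsilon^2}.$$

Since $m=1/\eta$ is arbitrarily large, (8) follows.

### 7.4. Proof of Claim 4

Put $g_i^t:=e^{h_i^t}-1\ge0$ and $\xi_i^t:=\sum_{j\in[i]\setminus i}w_{ij}^t$. Let $W$ be the stochastic matrix with $W_{ii}=1-k_id_i$ and $W_{ij}=k_i$ for $j\in[i]\setminus i$. Then (1) reads

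$$x_i^{t+1}=\Pi_{[\mu_i,\mathrm M_i]}\big[(Wx^t)_i+g_i^tx_i^t+k_i\xi_i^t\big].\tag{17}$$

Let $\lambda$ be the stationary probability vector of $W$. Its entries are positive by Assumption 1. Below, $C$ and all implied constants depend only on the network, $\sigma$, $a$ and $b$.

**Lower bound.** Suppose that (17) is $(\epsilon,T)$-uniform, with $\epsilon$ small. Fix $i$. Give some other agent the datum $c$ and all remaining agents the datum $b$. Start at time $0$ with all estimates equal to $c$.

For $t\ge T$, write $e_j^t:=x_j^t-c$, $k:=k_i$ and $g:=g_i^t$. Then $|e_j^t|\le b$ and $\|e_j^t\|\le\epsilon$. The next error $e_i^{t+1}$ is the projection of $e_i^t+\delta$ onto an interval containing $[-2\Delta,2\Delta]$, where

$$\delta:=\bar\delta+k\xi_i^t,\qquad \bar\delta:=k\sum_{j\in[i]\setminus i}(e_j^t-e_i^t)+gx_i^t .$$

*Step 1: $g+k\le C\epsilon$.* Since $4\epsilon<2\Delta$ and $\|e_i^{t+1}\|\le\epsilon$,

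$$\mathbb P(|e_i^t+\delta|\le4\epsilon)\ge15/16 .\tag{18}$$

Given $x^t$, the density of $e_i^t+\delta$ is at most $1/(k\sigma\sqrt{2\pi})$. Hence $k\le C\epsilon$.

With probability at least $1/4$, we have simultaneously $|(We^t)_i|\le2\epsilon$, $|e_i^t|\le2\epsilon$ and $\xi_i^t\ge0$. On this event, $e_i^t+\delta\ge ga-2\epsilon$. Thus (18) gives $ga\le6\epsilon$.

*Step 2: sharper bounds on the tuning.* We have

$$|\bar\delta|\le C(g+k),\qquad\|\bar\delta-gc\|\le C\epsilon(g+k),$$

and $\mathbb E[|\delta|^q\mid x^t]\le C(g+k)^q$ for $q=2,3$.

Fix a smooth function $\phi$ that equals the identity on $[-\Delta,\Delta]$ and vanishes outside $(-2\Delta,2\Delta)$. Then $\phi(e_i^{t+1})=\phi(e_i^t+\delta)$. Taylor's formula, the bound $|\phi'(u)-1|\le C|u|$ and Step 1 give

$$\mathbb E\phi(e_i^{t+1})-\mathbb E\phi(e_i^t)=gc+O\big(\epsilon(g+k)\big)\ge\tfrac12gc-C\epsilon k .$$

Since $|\mathbb E\phi(e_i^t)|\le C\epsilon$, summing over $J$ steps yields

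$$\sum_{t=T}^{T+J-1}g_i^t\le C\epsilon(1+Jk)\qquad\forall J\in\mathbb N.\tag{19}$$

Next let $\psi:=\phi^2$, for which $|\psi'(u)|\le C|u|$ and $|\psi''(u)-2|\le C|u|$. Expanding to second order, we obtain

$$\begin{aligned}\mathbb E\psi(e_i^{t+1})-\mathbb E\psi(e_i^t)&\ge-C\epsilon\|\bar\delta\|+\mathbb E\delta^2-C\epsilon(g+k)^2-C(g+k)^3\\&\ge\tfrac12k^2\sigma^2-C\epsilon g-C\epsilon^2k .\end{aligned}$$

The second line uses $\|\bar\delta\|\le C(g+\epsilon k)$, $\mathbb E\delta^2\ge k^2\sigma^2$ and Step 1.

Sum over $J$ steps, apply (19), divide by $J$ and let $J\to\infty$. As $\psi$ is bounded, we get $k^2\le C\epsilon^2k$. The agent $i$ was arbitrary, and the tuning does not depend on the data. Together with (19), this gives

$$k_i\le C\epsilon^2,\qquad\sum_{t=T}^{2T-1}g_i^t\le C(\epsilon+T\epsilon^3)\qquad\forall i\in\mathcal N.\tag{20}$$

*Step 3: recovery from below.* Now let all data equal $b$, and start at time $T$ with all estimates equal to $a$. Define

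$$V^t:=\sum_i\lambda_i\,\mathbb E(x_i^t-a)_+^2 .$$

Since $\mu_i\le a$, the projection in (17) does not increase $(\,\cdot-a)_+$. Using $(u+v)_+^2\le(u_++v)^2$, we find

$$\mathbb E(x_i^{t+1}-a)_+^2\le\mathbb E\big((Wx^t)_i-a\big)_+^2+C(g_i^t+k_i^2).$$

Convexity, $\lambda^\top W=\lambda^\top$ and (20) give $V^{2T}\le C(\epsilon+T\epsilon^3)$. Uniformity requires $V^{2T}\ge(b-a-\epsilon)^2$. Hence $T\ge C_1\epsilon^{-3}$.

**Upper bound.** For small $\kappa>0$, take $\mu_i=a$, $k_i=\kappa^2$ and $g_i^t=\kappa^3$. Then $\lambda$ does not depend on $\kappa$. From time $t_0+1$ on, $x_i^t\in[a,\mathrm M_i]$. We treat the two signs of the error separately.

*Errors above $\mathrm M^\star$.* Fix a minimizer $\ell$, and put

$$R_i^t:=\max\{\|(x_i^t-\mathrm M^\star)_+\|,\kappa\}.$$

Then $R_\ell^t=\kappa$. The projection does not increase $(\,\cdot-\mathrm M^\star)_+$, and $(WR^t)_i\ge\kappa$. Therefore

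$$R_i^{t+1}\le\Big[\big((WR^t)_i+b\kappa^3\big)^2+N\sigma^2\kappa^4\Big]^{1/2}\le(WR^t)_i+C\kappa^3 .$$

Let $H$ be the hitting time of $\ell$ for the Markov chain with matrix $W$. The law of its successive jumps does not depend on $\kappa$, and its mean holding times are at most $\kappa^{-2}$. Hence $\mathbb E_iH\le C\kappa^{-2}$ from every starting agent $i$.

Iterating the recursion up to time $H$ and applying Markov's inequality gives, for $J\ge\kappa^{-3}$,

$$R_i^{t_0+1+J}\le\kappa+b\,\mathbb P_i(H>J)+C\kappa^3\,\mathbb E_iH\le C\kappa .$$

*Errors below $\mathrm M^\star$.* Put

$$\vartheta:=\frac a{N\sigma^2\kappa},\qquad\omega:=\frac{\vartheta^2\kappa^4N\sigma^2}2=\frac{\vartheta a\kappa^3}2,\qquad\Phi(u):=\cosh(\vartheta u_+)-1 .$$

The function $\Phi$ is convex and nondecreasing. Since $\Phi'\ge\vartheta\Phi$, we have $\Phi(u-a\kappa^3)\le e^{-2\omega}\Phi(u)$. Moreover,

$$\mathbb E\Phi(u-\kappa^2\xi_i^t)+1\le\mathbb E\cosh\big(\vartheta(u_+-\kappa^2\xi_i^t)\big)\le e^\omega\big(\Phi(u)+1\big).$$

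The projection does not increase $(\mathrm M^\star-\cdot\,)_+$, because $\mathrm M_i\ge\mathrm M^\star$. By convexity and stationarity, the quantity $U^t:=\sum_i\lambda_i\,\mathbb E\Phi(\mathrm M^\star-x_i^t)$ therefore satisfies

$$U^{t+1}\le e^{-\omega}U^t+e^\omega-1,\qquad U^{t_0+1}\le e^{\vartheta b}.$$

Thus $U^{t_0+1+J}\le1+e^\omega\le3$ for small $\kappa$ and all $J\ge2b/(a\kappa^3)$. Since $\Phi(u)\ge\vartheta^2u_+^2/2$, we obtain $\|(\mathrm M^\star-x_i^t)_+\|\le C\kappa$ at these times.

Combining the two estimates, $\|x_i^t-\mathrm M^\star\|\le C\kappa$ for all $t\ge t_0+C\kappa^{-3}$. Taking $\kappa=\epsilon/C$ completes the proof. ∎

## Appendix A. Proof of Lemma 1

Let $\mathcal V\subset\mathcal N$ attain the minimum cut, and choose $\ell\in\mathcal V$ and $\ell'\notin\mathcal V$. Set $\pi_i=\ell'$ on $\mathcal V$ and $\pi_i=\ell$ elsewhere. Then $\pi\in\mathcal P$, and mismatches occur only on links of the cut. Hence $\gamma\le\chi$.

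A map $\pi\in\mathcal P$ is not constant, so at least $\chi$ links have $\pi_i\ne\pi_j$. For a uniformly random sign table, each of them has a mismatch with probability $1/2$. Hence $\gamma\ge\chi/2$.

Problem (4) is a linear program with rational coefficients, so it has a rational optimal distribution. Write this distribution as a finite list of tables with repetitions. Repeat the list many times, and append every sign table once. This gives (W3), and it gives (W2) if the number of repetitions is large enough. Finally, append the negative of every table in the list. This gives (W1) and preserves the other two properties, because $\nu(-S,\pi)=\nu(S,\pi)$. ∎
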